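# Distributionally robust water diversion under ambiguity: optimal convergence rates without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the streamflow diversion problem of Yoshioka et al. (2026), which combines two conditional value-at-risk terms with a Kullback–Leibler penalty and is smoothed with a parameter $\tau$. The existing theory requires an exponential moment of the discharge, gives weak subsequential convergence of the minimizers without a rate, and leaves the convergence of the discretization open. We show that the problem is well posed for every discharge distribution and that every weakly convergent discretization is consistent. The worst-case distribution converges at the rate $\tau^{2/3}$, with an explicit constant independent of the discharge distribution. For a strongly convex diversion effort, the same holds for the optimal diversion ratio in a weighted mean-square norm. This improves on the square-root rate known for smoothed conditional value-at-risk problems. If, in addition, the discharge is unbounded and one trivial parameter regime is excluded, the uniform error of the computed ratio is $O(\tau^{2/3}+d_N)$, where $d_N$ is the Kolmogorov error of the discretization. The exponent $2/3$ is optimal, even under the hypotheses of the existing theory.

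## 1. Introduction

### 1.1 Background

A diversion rule specifies what fraction of a river's discharge is taken from the main channel. Taking too much harms the downstream environment, while taking too little leaves a flood risk. Both risks can be measured by the conditional value-at-risk (CVaR), whose variational formula (Rockafellar and Uryasev, 2000) leads to a convex but nonsmooth problem.

Yoshioka et al. (2026) formulated such a problem under Kullback–Leibler ambiguity. They replaced the positive part by the square-root smoothing function familiar from complementarity problems (Chen and Harker, 1993). They assumed a positive, bounded, continuous discharge density, and an exponential moment whose order grows with the ambiguity aversion. Their Propositions 7 and 8 state that the smoothed problem has a unique minimizer, that its value has an error $O(\tau)$, and that its minimizers accumulate weakly at a solution of the original problem. In their Section 3.4, convergence of the discretization is left conditional on further hypotheses. One of these is the continuity of the optimal rule, which they examine numerically.

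Smoothing of CVaR has also been studied in other settings. Kouri and Surowiec (2016, Theorem 4.13) bounded the error of the minimizer by $O(\tau^{1/2})$ under convexity hypotheses, and this estimate still serves as a guide for choosing $\tau$ (Pieraccini and Vanzan, 2025). Kouri and Surowiec (2020) proved consistency for a general class of regularized risk measures, and Asness et al. (2026) developed an adaptive smoothing algorithm. The exponent $1/2$ is what a value error $O(\tau)$ gives when combined with quadratic growth. The value error in the diversion problem can be of exact order $\tau$ (Proposition 6), so a better exponent requires a different argument.

### 1.2 Objective and contribution

Our objective is to find the optimal convergence rate for the diversion problem and to remove the restrictions on the discharge distribution. There are four contributions.

1. Existence, uniqueness and continuity of the optimal rule hold with no density and no moment assumption (**Proposition 1**).
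2. The regularization error is $O(\tau^{2/3})$, with explicit constants that are the same for all discharge distributions (**Proposition 2**).
3. Every weakly convergent discretization is consistent (**Proposition 3**). Under mild assumptions, the regularization and discretization errors add, uniformly over all discharges (**Proposition 4**).
4. The exponent $2/3$ is attained for every positive discharge density (**Propositions 5 and 6**).

The main step compares the smoothed and unsmoothed solutions by exchanging parts of them through a monotone contraction. For a single functional, inequalities of this type come from the theory of nonlinear Dirichlet forms and completely accretive operators (Bénilan and Picard, 1979; Bénilan and Crandall, 1991; see also Puchert, 2025). We prove a version for two different functionals, in which the contraction has flat pieces placed so that only the tail of the smoothing error contributes. We then carry it through the worst-case expectation. The argument uses the scalar structure of the diversion decision, and we make no claim for general CVaR problems.

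We also use two standard ideas: minimization under the integral sign (Rockafellar and Wets, 1998, Chapter 14), and stability of minimizers under quadratic growth and Lipschitz perturbations (Bonnans and Shapiro, 2000, Chapter 4).

**Section 2** describes the model. **Section 3** states the convergence results, and **Section 4** shows their sharpness in two management cases. **Section 5** concludes. The **Appendices** contain the proofs.

## 2. Mathematical model

### 2.1 Discharge and decision variables

The discharge $X$ has an arbitrary Borel probability law $P$ on $(0,\infty)$. This includes the stationary laws used by Yoshioka et al. (2026), their discretizations, and laws with infinite mean. A diversion ratio is a measurable function $c:(0,\infty)\to[0,1]$, and $(1-c(x))x$ is the flow left in the channel.

The target ratio is $\hat c\in[0,1]$. As in the original model, the effort $g:[0,1]\to[0,\infty)$ is $C^2$, increasing and strictly convex. We put $\kappa=\min g''\ge0$.

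Fix levels $\alpha,\beta\in(0,1)$, weights $\lambda,\eta\ge0$ that are not both zero, and a penalty $\mu>0$. Set
$$a=\frac{\lambda}{\alpha},\qquad b=\frac{\eta}{1-\beta},\qquad A=a+b .$$
The CVaR thresholds are $v=(u,w)\in[0,\infty)^2$, with $|v|=\max\{|u|,|w|\}$. A threshold with zero weight does not enter the objective, so we fix $u=0$ if $\lambda=0$ and $w=0$ if $\eta=0$. The resulting set of thresholds is denoted by $\mathcal V$.

### 2.2 Distributionally robust objective

For $\tau\ge0$, let
$$m_\tau(z)=\tfrac12\big(z+\sqrt{z^2+4\tau^2}\big),$$
so that $m_0(z)=\max\{z,0\}$. This function is convex, with slopes in $[0,1]$. It satisfies $0\le m_\tau-m_0\le\tau$, $m_\tau(z)=m_\tau(-z)+z$, and
$$\frac{\tau^2}{\xi^2+4\tau^2}\le m_\tau'(-\xi)=1-m_\tau'(\xi)\le\frac{\tau^2}{\xi^2},\qquad \xi>0. \tag{1}$$
Put $L(v)=-\lambda u+\eta w$ and
$$F_\tau(x,v,c)=g(|c-\hat c|)+a\,m_\tau\big(u-(1-c)x\big)+b\,m_\tau\big((1-c)x-w\big).$$
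With $D(Q|P)=\mathbb E_Q[\ln(\mathrm dQ/\mathrm dP)]$, the problem is
$$W_\tau=\inf_{v\in\mathcal V,\,c}J_\tau(v,c),\qquad J_\tau(v,c)=L(v)+\sup_Q\big\{\mathbb E_Q[F_\tau(X,v,c(X))]-\mu D(Q|P)\big\}. \tag{2}$$
The supremum is over laws equivalent to $P$ with finite divergence. For $\tau=0$ and $\tau>0$, this is problem (31) and problem (44) of Yoshioka et al. (2026), respectively.

For a bounded measurable $f$, define
$$R(f)=\mu\ln\mathbb E_P\big[e^{f/\mu}\big],\qquad \mathrm dQ_f=e^{(f-R(f))/\mu}\,\mathrm dP .$$
The functional $R$ is convex and increasing, and it commutes with adding constants. The identity $\mathbb E_Q[f]-\mu D(Q|P)=R(f)-\mu D(Q|Q_f)$ is the Gibbs variational principle, and it identifies $Q_f$ as the worst-case law. Since $F_\tau\ge0$, truncation and monotone convergence give
$$J_\tau(v,c)=L(v)+R\big(F_\tau(\cdot,v,c(\cdot))\big)\in(-\infty,+\infty]. \tag{3}$$

We write $\|Q-\bar Q\|=\int|\mathrm dQ-\mathrm d\bar Q|$ and $[z]_p^q=\min\{q,\max\{p,z\}\}$.

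## 3. Optimization problem

### 3.1 Well-posedness

It is convenient to use the retained ratio $r=1-c$, together with $\hat r=1-\hat c$ and $h(r)=g(|r-\hat r|)$. Define
$$f_\tau(x,v)=\min_{0\le r\le1}F_\tau(x,v,1-r),\qquad \Phi_\tau(v)=L(v)+R\big(f_\tau(\cdot,v)\big). \tag{4}$$
Because $h$ is strictly convex, the minimizer $r_\tau(x,v)$ in (4) is unique. It is therefore jointly continuous in $(\tau,x,v)$. Both $f_\tau(x,\cdot)$ and $\Phi_\tau$ are convex, and
$$0\le f_\tau(x,v)\le h(0)+au+A\tau,\qquad |f_\tau(x,v)-f_{\bar\tau}(x,\bar v)|\le A\big(|v-\bar v|+|\tau-\bar\tau|\big). \tag{5}$$
The upper bound on $f_\tau$ follows by taking $r=0$. It does not depend on $x$, which is why no moment is needed.

**Proposition 1.** *Let $P$ and $\tau\ge0$ be arbitrary.*

*(a) The function $\Phi_\tau$ attains its minimum on $\mathcal V$, and this minimum equals $W_\tau$. A pair $(v,c)$ solves (2) if and only if $v$ minimizes $\Phi_\tau$ and $c=1-r_\tau(\cdot,v)$ $P$-a.s.*

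*(b) For a minimizer $v_\tau=(u_\tau,w_\tau)$, put*
$$c_\tau=1-r_\tau(\cdot,v_\tau),\qquad Q_\tau=Q_{f_\tau(\cdot,v_\tau)}.$$
*The ratio $c_\tau$ is continuous. Neither $Q_\tau$ nor the restriction of $c_\tau$ to the support of $P$ depends on the choice of $v_\tau$. The density $\mathrm dQ_\tau/\mathrm dP$ is bounded above and away from zero. If $\tau>0$, then $v_\tau$ is unique.*

*(c) $0\le W_\tau-W_0\le A\tau$.*

**Remark 1.** Assumption 1 of Yoshioka et al. (2026) requires $\mathbb E_P[X^je^{2bX/\mu}]<\infty$ for $j=0,1,2$, and its removal matters in practice. Their Figures 18 and 19 use $\beta=0.999$, $\mu\le10$, and a flood-risk weight $10^{-4}$, which is labelled $\lambda$ there and plays the role of $\eta$. This gives $2b/\mu\ge0.02$. The exponential moments they establish for that site have order below $0.00144$.

### 3.2 Regularization

Our main estimate has no hypothesis on $P$, and the thresholds need not be unique.

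**Proposition 2.** *Let $M=2A+96A^2/\mu$. For every $P$, every $\tau\in[0,1]$, and all minimizers $v_0$ and $v_\tau$, the following hold.*

*(a) There is $\tilde v\in\mathcal V$ such that*
$$|\tilde v-v_\tau|\le3\tau^{2/3}\qquad\text{and}\qquad\Phi_0(\tilde v)\le W_0+M\tau^{4/3}.$$

*(b) $\|Q_\tau-Q_0\|\le2\sqrt{M/\mu}\;\tau^{2/3}$.*

*(c) If $\kappa>0$, then*
$$\Big(\mathbb E_{Q_0}\big[\min\{1,X\}^2\,|c_\tau(X)-c_0(X)|^2\big]\Big)^{1/2}\le\Big(3+(A/\kappa)^{1/3}+\sqrt{2M/\kappa}\Big)\tau^{2/3}.$$

Part (a) explains the gain over the square-root rate. A small adjustment of the regularized thresholds makes them optimal up to $O(\tau^{4/3})$, whereas comparing values gives only $O(\tau)$.

### 3.3 Discretization

Let $P_N$ be any probability law on $(0,\infty)$, for example a finitely supported approximation of $P$. We write $W_{N,\tau}$, $\Phi_{N,\tau}$ and $v_{N,\tau}$ for the value, the reduced objective and any minimizer when $P_N$ replaces $P$. The function $c_{N,\tau}=1-r_\tau(\cdot,v_{N,\tau})$ equals the discrete optimal ratio at the atoms of $P_N$ and extends it to all $x>0$.

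**Proposition 3.** *If $P_N\to P$ weakly and $\tau_N\to\tau\ge0$, then $W_{N,\tau_N}\to W_\tau$. Moreover, $c_{N,\tau_N}\to c_\tau$ uniformly on compact subsets of the support of $P$ in $(0,\infty)$.*

This settles the question in Section 3.4 of Yoshioka et al. (2026). For a rate, we use two assumptions.

**Assumption 1.** *$\kappa>0$.*

**Assumption 2.** *The support of $P$ is unbounded, and either $\hat c<1$ or $\lambda>\eta$.*

The densities in the original model have unbounded support. The excluded regime $\hat c=1$, $\lambda\le\eta$ is trivial. Indeed, in that regime $L(v)+F_0(x,v,c)\ge g(0)+(\eta-\lambda)(1-c)x\ge g(0)$, so $v=0$, $c\equiv1$ solves the unregularized problem for every $P$.

**Proposition 4.** *Under Assumptions 1 and 2, the minimizer $v_0$ is unique. There are $C,\varepsilon_0>0$, depending only on $P$, $g$ and the model parameters, with the following property. For every $P_N$ and $\tau\ge0$, put*
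$$d_N=\sup_{x>0}\big|P_N((0,x])-P((0,x])\big|.$$
*If $\tau^{2/3}+d_N\le\varepsilon_0$, then*
$$|v_{N,\tau}-v_0|+\sup_{x>0}|c_{N,\tau}(x)-c_0(x)|\le C\big(\tau^{2/3}+d_N\big),\qquad |W_{N,\tau}-W_0|\le C(\tau+d_N). \tag{6}$$

Taking $P_N=P$ gives uniform convergence of $c_\tau$ at the rate $\tau^{2/3}$. If $P_N$ puts equal masses on the quantiles of levels $(2i-1)/(2N)$, then $d_N\le1/(2N)$. Any $\tau\le N^{-3/2}$ then gives a uniform error $O(1/N)$.

**Remark 2.** The exponent $2/3$ comes from the algebraic tail in (1). Suppose that $m_\tau$ is replaced by the function equal to $(z+\tau)^2/(4\tau)$ for $|z|\le\tau$ and to $m_0$ elsewhere. The proof of Lemma A.3 then has no error term when $\delta=\tau$, and the proof of Lemma A.2 gives $|\bar r-r|\le(|\bar v-v|+\tau)/x$. With these substitutions, the proofs of Propositions 2 and 4 give $\tau$ in place of $\tau^{2/3}$, with modified constants.

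## 4. Applications

In this section, $P$ has a density that is positive on $(\underline X,\infty)$ and zero elsewhere, for some $\underline X\ge0$. We take $0<\hat c<1$ and $g(z)=z^2/2$, the effort used in the computations of Yoshioka et al. (2026). Assumptions 1 and 2 then hold. If $u\le w$ or $b=0$, solving (4) gives
$$r_0(x,v)=\min\Big\{1,\ \hat r+\big[u/x-\hat r\big]_0^{ax}+\big[w/x-\hat r\big]_{-bx}^0\Big\}. \tag{7}$$
The symbol $\asymp$ means that the ratio of the two sides stays between positive constants as $\tau\to+0$.

### 4.1 Case 1: Low-flow risk

When only low flows are penalized, (7) shows that abstraction is reduced below its target exactly when $x<u_0/\hat r$. At this switching discharge, the rate in (6) is attained for all weights.

**Proposition 5.** *Let $\eta=0$, with arbitrary $\lambda,\mu>0$ and $\alpha\in(0,1)$. Then $x_*=u_0/\hat r$ satisfies $x_*>\underline X$, and*
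$$c_0(x_*)-c_\tau(x_*)\asymp\tau^{2/3}.$$

### 4.2 Case 2: Simultaneous low-flow and high-flow risks

With both CVaR terms present, the exponent cannot be improved in integral norms either.

**Proposition 6.** *For every $P$ as above and all $\mu,b>0$, there are $\lambda,\eta>0$ and $0<\alpha<\beta<1$, with $\eta/(1-\beta)=b$, such that for every $p\in[1,\infty]$,*
$$|v_\tau-v_0|\asymp\|c_\tau-c_0\|_{L^p(P)}\asymp\|Q_\tau-Q_0\|\asymp\tau^{2/3},\qquad W_\tau-W_0\asymp\tau .$$
*The weighted norm in Proposition 2(c) is also of exact order $\tau^{2/3}$.*

Since $b/\mu$ may be arbitrarily small, these examples include problems that satisfy all the hypotheses of Yoshioka et al. (2026).

## 5. Conclusion

The distributionally robust diversion problem is well posed and consistently discretizable for every discharge distribution. With square-root smoothing, the optimal general rate is $\tau$ for the value and $\tau^{2/3}$ for the worst-case law. For a strongly convex effort, it is also $\tau^{2/3}$ for the diversion ratio. The constants in Proposition 2 are explicit and distribution-free, whereas those in Proposition 4 come from a compactness argument. Spectral risk measures, other divergences and multistage decisions are not covered here.

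## Appendices

### Appendix A: Lemmas

We use three facts about $R$, for bounded measurable $f$ and $\psi$. First, the definition of $Q_f$ gives
$$R(f+\psi)=R(f)+\mathbb E_{Q_f}[\psi]+\mu D(Q_f|Q_{f+\psi}). \tag{8}$$

Second, Hoeffding's lemma states that $\ln\mathbb E[e^Y]\le\mathbb E[Y]+s^2/2$ if $|Y|\le s$. Pinsker's inequality states that $\|Q-\bar Q\|^2\le2D(Q|\bar Q)$. Both can be found in Boucheron et al. (2013). Together with (8), they show that $|\psi|\le\rho$ implies
$$R(f+\psi)\le R(f)+\mathbb E_{Q_f}[\psi]+\frac{\rho^2}{2\mu},\qquad\|Q_{f+\psi}-Q_f\|\le\frac\rho\mu. \tag{9}$$

Third, let $t_n\to+0$, and let $\psi_n\to\psi$ pointwise with a uniform bound. Expanding the exponential gives
$$\frac{R(f+t_n\psi_n)-R(f)}{t_n}\to\mathbb E_{Q_f}[\psi],\qquad\frac{\|Q_{f+t_n\psi_n}-Q_f\|}{t_n}\to\frac1\mu\mathbb E_{Q_f}\big|\psi-\mathbb E_{Q_f}[\psi]\big|. \tag{10}$$

When convenient, we write $(v^{(1)},v^{(2)})=(u,w)$ and $(a_1,a_2)=(a,b)$. One-sided derivatives carry the subscripts $\pm$.

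**Lemma A.1.** *If $v_\tau$ minimizes $\Phi_\tau$ and $Q_\tau=Q_{f_\tau(\cdot,v_\tau)}$, then for every $v\in\mathcal V$,*
$$\Phi_\tau(v)-\Phi_\tau(v_\tau)\ge\mu D\big(Q_\tau|Q_{f_\tau(\cdot,v)}\big)+\frac\kappa2\,\mathbb E_{Q_\tau}\big|r_\tau(X,v)-r_\tau(X,v_\tau)\big|^2 .$$

***Proof of Lemma A.1***

Put $\Delta f=f_\tau(\cdot,v)-f_\tau(\cdot,v_\tau)$, and define $\Delta r$ likewise. The function $h$ is $\kappa$-strongly convex because $g'(0)\ge0$. Interpolating the two pointwise minimizers therefore gives, for $0<t<1$,
$$f_\tau\big(\cdot,v_\tau+t(v-v_\tau)\big)\le f_\tau(\cdot,v_\tau)+t\Big(\Delta f-\frac\kappa2(1-t)|\Delta r|^2\Big).$$
By the minimality of $v_\tau$ and (10),
$$0\le L(v-v_\tau)+\mathbb E_{Q_\tau}[\Delta f]-\frac\kappa2\mathbb E_{Q_\tau}|\Delta r|^2 .$$
Now apply (8) with $\psi=\Delta f$. □

**Lemma A.2.** *Assume $\kappa>0$. Let $x>0$, $\tau\ge0$, $r=r_0(x,v)$ and $\bar r=r_\tau(x,\bar v)$. Then*
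$$|\bar r-r|\le\frac{|\bar v-v|}{x}+\Big(\frac{A\tau^2}{\kappa x}\Big)^{1/3}, \tag{11}$$
*and, with suitable one-sided derivatives at kinks,*
$$\kappa|\bar r-r|\le x\sum_{j=1}^2a_j\big|m_0'(xr-v^{(j)})-m_\tau'(x\bar r-\bar v^{(j)})\big|. \tag{12}$$
*Moreover, $|\bar r-\hat r|\le Ax/\kappa$, and $\bar r=\hat r$ if $Ax<g'(0)$.*

***Proof of Lemma A.2***

The derivative of $F_\tau(x,v,1-r)$ with respect to $r$ is
$$h'(r)-ax+x\sum_ja_jm_\tau'(xr-v^{(j)}).$$
If $\bar r\ne\hat r$, moving $\bar r$ toward $\hat r$ cannot lower the cost. Hence $g'(0)+\kappa|\bar r-\hat r|\le Ax$, which proves the last two claims.

Suppose that $\bar r>r$; the other case is symmetric. The right derivative of the unregularized cost at $r$ is nonnegative, and the left derivative of the regularized cost at $\bar r$ is nonpositive. Since $h'_-(\bar r)-h'_+(r)\ge\kappa(\bar r-r)$, we obtain
$$\kappa(\bar r-r)\le x\sum_ja_j\big(m'_{0,+}(xr-v^{(j)})-m'_{\tau,-}(x\bar r-\bar v^{(j)})\big). \tag{13}$$
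This implies (12).

Put $\xi=x(\bar r-r)-|\bar v-v|$. If $\xi\le0$, then (11) is immediate, so assume $\xi>0$. If $xr<v^{(j)}$, the $j$th bracket in (13) is nonpositive. Otherwise $x\bar r-\bar v^{(j)}\ge\xi$, and the bracket is at most $\tau^2/\xi^2$ by (1). Thus $\kappa\xi/x\le Ax\tau^2/\xi^2$, which is (11). □

The next lemma is the exchange inequality.

**Lemma A.3.** *Let $v,\bar v\in\mathcal V$ and $\tau,\delta>0$. There is $\zeta\in\mathbb R^2$ with $|\zeta|\le3\delta$ such that $\bar v-\zeta$ and $v+\zeta$ belong to $\mathcal V$ and, for all $x>0$,*
$$f_0(x,\bar v-\zeta)+f_\tau(x,v+\zeta)\le f_0(x,v)+f_\tau(x,\bar v)+\frac{A\tau^2}{\delta}. \tag{14}$$

***Proof of Lemma A.3***

We begin with a scalar inequality. Suppose that either $\theta=0$, or $\theta>0$ and $\bar z-z\ge\theta+\delta$, or $\theta<0$ and $\bar z-z\le\theta-\delta$. We claim that
$$m_0(z+\theta)+m_\tau(\bar z-\theta)\le m_0(z)+m_\tau(\bar z)+\tau^2/\delta. \tag{15}$$
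For $\theta>0$, convexity gives $m_\tau(\bar z)-m_\tau(\bar z-\theta)\ge m_\tau(z+\delta+\theta)-m_\tau(z+\delta)$. Therefore, by (1),
$$m_0(z+\theta)-m_0(z)-m_\tau(\bar z)+m_\tau(\bar z-\theta)\le\int_z^{z+\theta}\big(\mathbb 1_{\{s>0\}}-m_\tau'(s+\delta)\big)\mathrm ds\le\int_\delta^\infty\frac{\tau^2}{s^2}\,\mathrm ds=\frac{\tau^2}\delta .$$
The case $\theta<0$ follows by changing all signs and using $m_\tau(s)=m_\tau(-s)+s$. The case $\theta=0$ is trivial.

Now let $(\Delta_1,\Delta_2)=\bar v-v$, and define
$$E=\bigcup_{j=1}^2[\Delta_j-\delta,\Delta_j+\delta],\qquad\varphi(z)=\int_0^z\mathbb 1_{\{s\notin E\}}\,\mathrm ds,\qquad\zeta_j=\Delta_j-\varphi(\Delta_j).$$
The interval between $0$ and $\Delta_j$ meets $E$ in a set of length at most $3\delta$, so $|\zeta|\le3\delta$. Also, $\varphi(z)$ lies between $0$ and $z$. Hence the coordinates
$$(\bar v-\zeta)^{(j)}=v^{(j)}+\varphi(\Delta_j),\qquad(v+\zeta)^{(j)}=\bar v^{(j)}-\varphi(\Delta_j)$$
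lie between $v^{(j)}$ and $\bar v^{(j)}$, and both points belong to $\mathcal V$.

Fix $x$, and put $y=xr_0(x,v)$ and $\bar y=xr_\tau(x,\bar v)$. In the two minima on the left of (14), we test the retained flows
$$y+\varphi(\bar y-y)\qquad\text{and}\qquad\bar y-\varphi(\bar y-y),$$
respectively. They lie between $y$ and $\bar y$ and have the sum $y+\bar y$. They are therefore feasible, and by convexity their total effort is at most $h(y/x)+h(\bar y/x)$.

For the terms with coefficient $a$, take
$$z=u-y,\qquad\bar z=\bar u-\bar y,\qquad\theta=\varphi(\Delta_1)-\varphi(\bar y-y).$$
Then $\bar z-z=\Delta_1-(\bar y-y)$. The function $\varphi$ is nondecreasing, 1-Lipschitz, and constant on $[\Delta_1-\delta,\Delta_1+\delta]$. Thus one of the three alternatives preceding (15) holds. The same is true for the terms with coefficient $b$, with $z=y-w$, $\bar z=\bar y-\bar w$ and $\theta=\varphi(\bar y-y)-\varphi(\Delta_2)$. Applying (15) to both and adding proves (14). □

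The remaining lemmas concern $\tau=0$. For $z\ge0$, put $\gamma(x,z)=h'_+(z/x)/x$ if $z<x$, and $\gamma(x,z)=+\infty$ otherwise. For $\iota\in\{0,1\}$, put
$$S_\iota(x,z)=[\gamma(x,z)+\iota b]_0^a,\qquad T_\iota(x,z)=[\gamma(x,z)-\iota a]_{-b}^0 .$$
Let $K_0=\{0\le u\le w\}$ and $K_1=\{0\le w\le u\}$. For functions on $(0,\infty)$, write $\|\psi\|_{BV}=\sup|\psi|+\mathrm{TV}(\psi)$, where $\mathrm{TV}$ is the total variation.

**Lemma A.4.** *For $v\in K_\iota$,*
$$f_0(x,v)=f_0(x,0)+\int_0^uS_\iota(x,z)\,\mathrm dz+\int_0^wT_\iota(x,z)\,\mathrm dz. \tag{16}$$
*If $\kappa>0$, then $\|f_0(\cdot,0)\|_{BV}<\infty$ and $\|f_0(\cdot,v)-f_0(\cdot,\bar v)\|_{BV}\le C|v-\bar v|$ for all $v,\bar v\in\mathcal V$.*

***Proof of Lemma A.4***

A convex Lipschitz function $G$ on $[0,x]$ has the minimum $G(0)+\int_0^x\min\{0,G'(z)\}\,\mathrm dz$. Applied to the cost as a function of the retained flow, this gives
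$$f_0(x,v)=h(0)+au+\int_0^\infty\min\big\{0,\ \gamma(x,z)-a\mathbb 1_{\{z<u\}}+b\mathbb 1_{\{z>w\}}\big\}\,\mathrm dz .$$
Split the integral at $u$ and $w$, and use
$$a+\min\{0,s-a\}-\min\{0,s\}=[s]_0^a,\qquad\min\{0,s\}-\min\{0,s+b\}=[s]_{-b}^0 .$$
This yields (16).

The function $f_0(x,0)=\min_r\{h(r)+bxr\}$ is bounded and nondecreasing, so its $BV$ norm is finite. Each of $S_\iota,T_\iota$ is a 1-Lipschitz function of $[\gamma]_{-b}^a$. By (16), after splitting the segment from $v$ to $\bar v$ at the diagonal, it suffices to bound the variation of $x\mapsto[\gamma(x,z)]_{-b}^a$ uniformly in $z>0$.

Substitute $r=z/x$. Then $\gamma=\chi(r)/z$, where $\chi(r)=rh'_+(r)$ for $r<1$ and $\chi(r)=+\infty$ otherwise. On $[\hat r,\infty)$, the function $\chi$ is nondecreasing. This range and a possible jump at $\hat r$ contribute at most $2A$.

If $\hat r>0$, then on $(0,\hat r)$ the function $\chi(r)=-rg'(\hat r-r)$ has a bounded derivative and satisfies $-\chi(r)\ge\kappa r(\hat r-r)$. The clipped function varies only where $-\chi<bz$. This set has length at most $4bz/(\kappa\hat r)$, and the slope on it is at most $\sup|\chi'|/z$. The contribution is at most $4b\sup|\chi'|/(\kappa\hat r)$, which is independent of $z$. □

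**Lemma A.5.** *Under Assumption 2, let $v_0$ minimize $\Phi_0$.*

*(a) If $\hat r=0$ and $g'(0)=0$, then $v_0^{(j)}>0$ whenever $a_j>0$.*

*(b) There are $k_0,\varrho>0$ such that $\Phi_0(v)\ge\Phi_0(v_0)+k_0|v-v_0|^2$ on $\mathcal B=\{v\in\mathcal V:|v-v_0|\le\varrho\}$.*

***Proof of Lemma A.5***

(a) Here $\lambda>\eta$, $\gamma\ge0$ and $\gamma(x,0+)=0$. We compute directional derivatives of $\Phi_0$ at $v_0$ from (10) and (16). They must be nonnegative in all feasible directions.

Suppose that $u_0=0$. Take the direction $(1,1)$ if $\eta>0$, and $(1,0)$ if $\eta=0$. The derivative is $\eta-\lambda<0$, which is impossible.

Suppose next that $\eta>0$ and $w_0=0<u_0$. The derivative in the direction $(-1,0)$ is at most $\lambda-\min\{a,b\}$. Hence $\min\{a,b\}\le\lambda<a$, so $b<a$. The derivative in the direction $(0,1)$ is then $\eta-b<0$, which is also impossible.

(b) If the claim fails, there are $v_n\in\mathcal V$ with $t_n=|v_n-v_0|\to+0$ and $\Phi_0(v_n)-\Phi_0(v_0)=o(t_n^2)$. Along a subsequence, all $v_n$ lie in one cone $K_\iota$, and $(v_n-v_0)/t_n\to e$ with $|e|=1$. The quotients $(f_0(x,v_n)-f_0(x,v_0))/t_n$ are bounded by $A$. They converge to the directional derivative $\psi(x)$ of the convex Lipschitz function $f_0(x,\cdot)$.

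Lemma A.1 and Pinsker's inequality give $\|Q_{f_0(\cdot,v_n)}-Q_0\|=o(t_n)$. The two limits in (10) now show that
$$\psi=\lambda e_1-\eta e_2\qquad P\text{-a.s.}$$
For large $x$, the function $\gamma(x,\cdot)$ is continuous on $[0,|v_0|+1]$, so (16) can be differentiated there. Since $P$ has unbounded support, along some sequence $x\to\infty$ we have
$$e_1\big(S_\iota(x,u_0)-\lambda\big)+e_2\big(T_\iota(x,w_0)+\eta\big)=0. \tag{17}$$

Put $\gamma_j=\gamma(x,v_0^{(j)})$, which tends to zero as $x\to\infty$. If $\eta=0$, then $e_2=0$ and $S_\iota(x,u_0)\to0$, so (17) gives $e_1=0$. If $\lambda=0$, then $e_1=0$ and $T_\iota(x,w_0)\to0$, so $e_2=0$. Both conclusions contradict $|e|=1$.

Let $\lambda,\eta>0$. For large $x$, both $\gamma_j$ are negative if $\hat r>0$. Both are positive if $\hat r=0$, where we use (a) when $g'(0)=0$. Thus one row of the following table applies for all large $x$.

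| Case | $S_\iota(x,u_0)$ | $T_\iota(x,w_0)$ |
|---|---|---|
| $\iota=0$, $\hat r=0$ | $\gamma_1$ | $0$ |
| $\iota=0$, $\hat r>0$ | $0$ | $\gamma_2$ |
| $\iota=1$, with $b<a$ or with $b=a$, $\hat r>0$ | $b+\gamma_1$ | $-b$ |
| $\iota=1$, with $b>a$ or with $b=a$, $\hat r=0$ | $a$ | $\gamma_2-a$ |

In each row, the left side of (17) is a constant plus $e_j\gamma_j$ for one index $j$. Since $\gamma_j\neq0$ and $\gamma_j\to0$, we get $e_j=0$. The coefficient of the other component of $e$ is $\eta$, $-\lambda$, $\eta-b$ or $a-\lambda$, respectively. None of these vanishes. Hence $e=0$, a contradiction. □

### Appendix B: Proofs of propositions

***Proof of Proposition 1***

Choose $x_1$ with $p_1=P(X\le x_1)>\alpha$. Since $f_\tau(x,v)\ge a\max\{u-x,0\}$, Jensen's inequality gives
$$\Phi_\tau(v)\ge a(p_1-\alpha)u+\eta w-ap_1x_1 .$$
Thus the continuous function $\Phi_\tau$ is coercive on $\mathcal V$ and attains its minimum. By (3), $J_\tau(v,c)\ge\Phi_\tau(v)$, with equality exactly when $c=1-r_\tau(\cdot,v)$ a.s. This proves (a).

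Consider two solutions of (2). Their costs $F_\tau$ are a.s. bounded, by (a) and (5). The cost at their midpoint is at most the average of the two costs, and the inequality is strict wherever the ratios differ. If this happened with positive probability, the strict monotonicity and convexity of $R$ would give an objective below $W_\tau$. The ratios therefore agree a.s., and their continuous versions agree on the support of $P$. For $\tau>0$, the same argument and the strict convexity of $m_\tau$ show that the thresholds agree.

Uniqueness of $Q_\tau$ follows from Lemma A.1, and the bounds on its density follow from (5). Part (c) follows from $f_0\le f_\tau\le f_0+A\tau$. □

***Proof of Proposition 2***

The case $\tau=0$ follows from Proposition 1. For $\tau>0$, apply Lemma A.3 with $v=v_0$, $\bar v=v_\tau$ and $\delta=\tau^{2/3}$. Put
$$\tilde v=v_\tau-\zeta,\qquad\psi=f_0(\cdot,\tilde v)-f_\tau(\cdot,v_\tau),\qquad G=\Phi_0(\tilde v)-W_0\ge0 .$$
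By (5), $|\psi|\le A(3\delta+\tau)\le\rho$, where $\rho=4A\delta$. Inequality (14) reads
$$f_\tau(\cdot,v_0+\zeta)\le f_0(\cdot,v_0)-\psi+A\delta^2 .$$
Two applications of (9) give
$$\Phi_0(\tilde v)\le W_\tau-L(\zeta)+\mathbb E_{Q_\tau}[\psi]+\frac{\rho^2}{2\mu},$$
$$W_\tau\le\Phi_\tau(v_0+\zeta)\le W_0+L(\zeta)-\mathbb E_{Q_0}[\psi]+\frac{\rho^2}{2\mu}+A\delta^2 .$$
Adding them, we obtain
$$G\le\rho\,\|Q_\tau-Q_0\|+\rho^2/\mu+A\delta^2. \tag{18}$$

Next compare both laws with $\tilde Q=Q_{f_0(\cdot,\tilde v)}$. By (9), $\|Q_\tau-\tilde Q\|\le\rho/\mu$. By Lemma A.1 and Pinsker's inequality, $\|\tilde Q-Q_0\|\le\sqrt{2G/\mu}$. Hence
$$\|Q_\tau-Q_0\|\le\rho/\mu+\sqrt{2G/\mu}. \tag{19}$$
Insert (19) into (18), and use $\rho\sqrt{2G/\mu}\le G/2+\rho^2/\mu$. This gives
$$G\le6\rho^2/\mu+2A\delta^2=M\delta^2,$$
which proves (a). Since $\rho/\mu\le\delta\sqrt{M/(6\mu)}$ and $6^{-1/2}+2^{1/2}<2$, part (b) follows from (19).

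For (c), Lemma A.1 gives
$$\|r_0(\cdot,\tilde v)-r_0(\cdot,v_0)\|_{L^2(Q_0)}\le\sqrt{2M/\kappa}\;\delta,$$
and (11) gives
$$\min\{1,x\}\,|r_\tau(x,v_\tau)-r_0(x,\tilde v)|\le\big(3+(A/\kappa)^{1/3}\big)\delta .$$
The triangle inequality completes the proof. □

***Proof of Proposition 3***

For each $v$, the function $f_\tau(\cdot,v)$ is bounded and continuous. Weak convergence and (5) therefore give $\Phi_{N,\tau_N}(v)\to\Phi_\tau(v)$. These functions have a common Lipschitz constant, so the convergence is locally uniform.

By coercivity, there is $s>0$ such that $\Phi_\tau(v)>\Phi_\tau(0)+1$ whenever $v\in\mathcal V$ and $|v|=s$. Convexity then gives $|v_{N,\tau_N}|<s$ for large $N$. It follows that the values converge, and that every accumulation point $v$ of $v_{N,\tau_N}$ minimizes $\Phi_\tau$.

Along a subsequence converging to $v$, joint continuity gives $c_{N,\tau_N}\to1-r_\tau(\cdot,v)$ locally uniformly. By Proposition 1, this limit equals $c_\tau$ on the support of $P$. Hence the whole sequence converges there. □

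***Proof of Proposition 4***

Lemma A.5(b) and convexity show that $v_0$ is unique. Put $\varepsilon=\tau^{2/3}+d_N$. Below, $\varepsilon$ is sufficiently small, and $C$ is independent of $\tau$ and $P_N$.

*Step 1: Perturbation of the objective.* For a continuous $\psi$ of bounded variation, integration by parts gives
$$|\mathbb E_{P_N}[\psi]-\mathbb E_P[\psi]|\le d_N\,\mathrm{TV}(\psi).$$
The $BV$ norm is submultiplicative. By Lemma A.4, the map $v\mapsto e^{f_0(\cdot,v)/\mu}$ is therefore bounded and Lipschitz on $\mathcal B$ in this norm. Let $Z(v)$ and $Z_N(v)$ be its expectations under $P$ and $P_N$.

On $\mathcal B$, both expectations lie in $[1,C]$, and $Z$ is Lipschitz. The difference $Z_N-Z$ has supremum norm and Lipschitz constant at most $Cd_N$. Consequently,
$$\Phi_{N,0}-\Phi_0=\mu\ln\Big(1+\frac{Z_N-Z}{Z}\Big)$$
also has supremum norm and Lipschitz constant at most $Cd_N$ on $\mathcal B$.

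*Step 2: Thresholds and values.* Apply Proposition 2(a) to $P_N$. It gives $\tilde v$ with
$$|\tilde v-v_{N,\tau}|\le3\tau^{2/3},\qquad\Phi_{N,0}(\tilde v)\le\Phi_{N,0}(v_0)+M\tau^{4/3}.$$
By convexity, the second inequality holds at every point of the segment from $v_0$ to $\tilde v$. Take the point of this segment at distance $t=\min\{\varrho,|\tilde v-v_0|\}$ from $v_0$. Lemma A.5(b) and Step 1 give
$$k_0t^2\le M\tau^{4/3}+Cd_Nt .$$
Thus $t\le C\varepsilon<\varrho$, and hence $|v_{N,\tau}-v_0|\le C\varepsilon$.

The same conclusion with $\tau=0$ shows that $v_{N,0}\in\mathcal B$. Step 1 then gives $|W_{N,0}-W_0|\le Cd_N$. Proposition 1(c) yields the value estimate in (6).

*Step 3: Diversion ratios.* Write $\bar v=v_{N,\tau}$, $r=r_0(x,v_0)$ and $\bar r=r_\tau(x,\bar v)$. For any fixed $x_0>0$, (11) gives $|\bar r-r|\le C\varepsilon$ for $x\ge x_0$. It remains to treat $x<x_0$, for a small $x_0$ independent of $\tau$ and $P_N$.

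If $g'(0)>0$, then $r=\bar r=\hat r$ for small $x$, by Lemma A.2. Assume therefore that $g'(0)=0$. We bound each term on the right of (12) that has $a_j>0$.

Suppose first that $v_0^{(j)}>0$, and take $x_0\le v_0^{(j)}/2$. Both arguments of the derivatives are then at most $-v_0^{(j)}/4$. By (1), the term is at most $C\tau^2$.

Suppose instead that $v_0^{(j)}=0$. Then $\hat r>0$, by Lemma A.5(a). Take $x_0\le\kappa\hat r/(2A)$, so that $r,\bar r\ge\hat r/2$ by Lemma A.2. If $\hat rx\le4(|\bar v-v_0|+\tau)$, the term is at most $a_jx\le C\varepsilon$. Otherwise both arguments are at least $\hat rx/4$, and (1) bounds the term by $16a_j\tau^2/(\hat r^2x)\le C\tau$. This proves (6). □

***Proof of Proposition 5***

Suppose that $u_0\le\hat r\underline X$. For each $x>\underline X$, we then have $S_1(x,z)=0$ for $z$ near $u_0$. By (10) and (16), the right derivative of $\Phi_0$ at $u_0$ equals $-\lambda<0$, a contradiction. Thus $x_*>\underline X$, and (7) gives $r_0(x_*,v_0)=\hat r$.

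Let $r=r_\tau(x_*,v_\tau)$. By Proposition 4, for small $\tau$ we have $0<r<1$ and $|u_\tau-x_*r|\le C\tau^{2/3}$. The first-order condition and (1) give
$$c_0(x_*)-c_\tau(x_*)=r-\hat r=ax_*\,m_\tau'(u_\tau-x_*r)\ge\frac{ax_*\tau^2}{C^2\tau^{4/3}+4\tau^2}.$$
This is the required lower bound. The upper bound is (6). □

***Proof of Proposition 6***

Here $k$ and $C$ denote positive constants independent of $\tau$, and $\tau$ is small. We write $\sigma^\pm=\max\{\pm\sigma,0\}$.

*Step 1: Choice of parameters.* Fix $z>\hat r\underline X$ and $a>0$ with $az<1-\hat r$. Put $v_0=(z,z)$ and
$$\sigma_0(x)=\big[(z/x-\hat r)/x\big]_{-b}^a=[\gamma(x,z)]_{-b}^a .$$
The two expressions agree for $x\le z$ because $az<1-\hat r$. The same inequality and (7) give
$$r_0(x,v_0)=\hat r+x\sigma_0(x),\qquad\sup_{x>0}r_0(x,v_0)<1.$$
Once $a$ and $b$ are fixed, the law $Q_0=Q_{f_0(\cdot,v_0)}$ does not depend on $\lambda,\eta,\alpha,\beta$. We may therefore define
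$$\lambda=\mathbb E_{Q_0}[\sigma_0^+],\qquad\eta=\mathbb E_{Q_0}[\sigma_0^-],\qquad\alpha=\lambda/a,\qquad\beta=1-\eta/b .$$

Choose nondegenerate compact intervals $I_1,I_2\subset(\underline X,\infty)$, just to the left and right of $z/\hat r$, such that $0<\sigma_0<a$ on $I_1$ and $-b<\sigma_0<0$ on $I_2$. Both have positive probability. Hence $\lambda,\eta>0$ and $\alpha+(1-\beta)<1$, so that $0<\alpha<\beta<1$.

By (10) and (16), the derivative of $\Phi_0$ at $v_0$ vanishes in every direction $e$ with $e_1\le e_2$. By convexity, it is nonnegative in the opposite directions. Thus $v_0$ is the minimizer. All the asserted upper bounds now follow from Propositions 1, 2 and 4.

*Step 2: Separation of the thresholds.* Put
$$y_\tau=xr_\tau(x,v_\tau),\qquad s_\tau=a\,m_\tau'(u_\tau-y_\tau),\qquad t_\tau=b\,m_\tau'(y_\tau-w_\tau),\qquad\sigma_\tau=s_\tau-t_\tau .$$
By (6), $r_\tau(x,v_\tau)<1$ for all $x$. Also $r_\tau(x,v_\tau)>0$, because the derivative of the cost at $r=0$ is
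$$-\hat r-x\big(a\,m_\tau'(u_\tau)-b\,m_\tau'(-w_\tau)\big)<0.$$
The first-order condition is therefore $r_\tau(x,v_\tau)=\hat r+x\sigma_\tau(x)$. Using (6) for $x\ge z/2$ and (1) for $x<z/2$, we get
$$\sup_{x>0}|\sigma_\tau(x)-\sigma_0(x)|\le C\tau^{2/3}. \tag{20}$$

Since $u_\tau>0$, differentiating $J_\tau(v,c_\tau)$ in $u$ gives $\mathbb E_{Q_\tau}[s_\tau]=\lambda$. We have $s_\tau=\sigma_\tau^++\min\{s_\tau,t_\tau\}$. Hence, by (20) and Proposition 2(b),
$$\mathbb E_{Q_\tau}\big[\min\{s_\tau,t_\tau\}\big]=\mathbb E_{Q_0}[\sigma_0^+]-\mathbb E_{Q_\tau}[\sigma_\tau^+]\le C\tau^{2/3}.$$
On $I_1$ we have $s_\tau\ge\sigma_\tau\ge k$, and $Q_\tau(I_1)\ge k$. Some point of $I_1$ therefore satisfies $t_\tau\le C\tau^{2/3}$.

At that point, the lower bound in (1) gives $w_\tau-y_\tau\ge k\tau^{2/3}$. At the same point $s_\tau=\sigma_\tau+t_\tau\le a-k$, so the upper bound in (1) gives $u_\tau-y_\tau\le C\tau$. Consequently,
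$$w_\tau-u_\tau\ge k\tau^{2/3}. \tag{21}$$
In particular, $|v_\tau-v_0|\ge k\tau^{2/3}$.

*Step 3: Diversion ratios.* We have $s_\tau\ge k$ on $I_1$ and $t_\tau\ge k$ on $I_2$. By (1),
$$y_\tau\le u_\tau+C\tau\ \text{ on }I_1,\qquad y_\tau\ge w_\tau-C\tau\ \text{ on }I_2. \tag{22}$$
The unregularized retained flow equals $z$ on both intervals. By (21) and (22), $|y_\tau-z|\ge k\tau^{2/3}$ throughout at least one of them. This gives the lower bounds in every $L^p(P)$ and in the weighted norm.

*Step 4: Worst-case laws.* Every sequence $\tau\to+0$ has a subsequence along which $(v_\tau-v_0)/|v_\tau-v_0|\to e\ne0$. By (21), $v_\tau\in K_0$ and $\tau=o(|v_\tau-v_0|)$. Thus (5) and (16) give the bounded pointwise convergence
$$\frac{f_\tau(\cdot,v_\tau)-f_0(\cdot,v_0)}{|v_\tau-v_0|}\to e_1\sigma_0^+-e_2\sigma_0^- .$$
The limit is not a.s. constant, because $\sigma_0$ is continuous and nonconstant on each of $I_1$ and $I_2$. By (10), $\|Q_\tau-Q_0\|/|v_\tau-v_0|$ has a positive limit along the subsequence. Hence $\|Q_\tau-Q_0\|\ge k\tau^{2/3}$.

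*Step 5: Values.* By (21), (22) and (1), $t_\tau\le C\tau^{2/3}$ on all of $I_1$. Therefore $k\le s_\tau\le a-k$ and $|u_\tau-y_\tau|\le C\tau$ there. We have $(m_\tau-m_0)(s)=\tau(m_1-m_0)(s/\tau)$, and $m_1-m_0$ is continuous and positive. It follows that
$$f_\tau(\cdot,v_\tau)\ge f_0(\cdot,v_\tau)+k\tau\,\mathbb 1_{I_1}.$$
By (5), $Q_{f_0(\cdot,v_\tau)}(I_1)\ge k$. Finally, (8) gives $W_\tau\ge\Phi_0(v_\tau)+k\tau\ge W_0+k\tau$. □
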